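\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\LK}{L_{\operatorname{K2P}}}

\title{A short proof of the universality of the\\ Kimura 2-parameter model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a phylogenetic tree, viewed as a function of a single branch length, is called a one-dimensional likelihood function.
Dinh and Matsen proved that the Kimura 2-parameter model is universal for these functions: after rescaling and translation it produces every polynomial in $e^{-\gamma t}$, and so approximates every non-negative continuous function on $[0,\infty)$ with a finite limit.
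In this work, we give a short and explicit proof of their theorem.
It rests on one small table, which lists the probabilities of four labelings of four equally long pendant edges.

The proof realizes a polynomial of degree $n$ on a tree with $4n+1$ edges, in place of $64n+1$.
We also deduce that the approximation theorem holds without translation and without rescaling time, and we give a three-site alignment whose likelihood has exactly two global maxima.
\end{abstract}

\section{Introduction}

Maximum-likelihood programs in phylogenetics usually adjust one branch length while holding the others fixed.
It is therefore natural to ask which functions of one variable can arise in this way.
Fukami and Tateno \cite{FT} showed that under a one-parameter substitution model such a function has at most one stationary point, although the likelihood as a function of all branch lengths can have several maxima \cite{Steel,CHHP}.
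Dinh and Matsen \cite{DM} found that the Kimura 2-parameter model \cite{Kimura} behaves very differently.
With transition/transversion ratio $\kappa=3$, it reproduces every polynomial in $e^{-\gamma t}$ up to rescaling and translation \cite[Theorem 6.1 and Corollary 6.2]{DM}.
Later work has studied surrogates for one-dimensional likelihoods \cite{Claywell} and the likelihood surface of the binary model \cite{CLR}, but we know of no other proof of this universality theorem.

Most of the effort in \cite{DM} goes into building a tree with prescribed partial likelihoods at its root, and two arguments are given for this.
The first shows that the attainable logarithmic patterns form a path-connected group, invokes a theorem on such subgroups of $\mathbb{R}^n$, and finds the dimension by an induction whose base is checked by computer.
The second is constructive.
It glues one tree to an ``inverse'' of another, makes one branch length an implicit function of a second so that an unwanted coordinate cancels, determines the range of the remaining coordinate, and then takes four relabeled copies of the result.
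A further lemma describes which linear and quadratic factors are attainable.

In this work, we replace these steps by one observation about a block of four leaves on edges of equal length.
Labeled $AGCT$, the block says nothing about the state at its root.
Labeled with two letters, each used twice, it favors those two states over the other two, by a factor that the edge length can set to any value greater than one.
One block then produces a linear factor of the likelihood, two blocks produce a quadratic factor, and each length is chosen independently of the others.

We keep the outer plan of Dinh and Matsen: add a large constant to the polynomial, factor it over the reals, and assign each factor to a site on a star tree.
The idea of making a subtree uninformative through a symmetric labeling is also theirs.
The sign vectors that we use are the characters of the Klein four-group, familiar from the Fourier analysis of Kimura's models \cite{ES,HPS}.
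Our contribution is the block of Lemma~\ref{block} and its use in identity \eqref{quadratic}.
The whole proof consists of Lemmas~\ref{block} and~\ref{star}, that identity, and the few lines after Theorem~\ref{universal}.
Beyond linear algebra, it needs only the intermediate value theorem and the Fundamental Theorem of Algebra.

\section{Background and Definitions}

\subsection{One-dimensional likelihood functions}

Consider a tree with root $\rho$, a root distribution $\pi$ on a finite state set $\Omega$, and a transition matrix $P^e=\exp(t_eQ_e)$ on each edge $e$.
As in \cite{DM}, the tree need not be binary.
An \emph{alignment} with $S$ sites is a list $\psi_1,\dots,\psi_S$ of labelings of the leaves by states.
Its likelihood is
\begin{equation}
\prod_{s=1}^S\ \sum_{\sigma}\pi(\sigma_\rho)\prod_{e=(v,v')}P^e_{\sigma_v\sigma_{v'}},
\label{likelihood}
\end{equation}
where edges point away from $\rho$ and $\sigma$ runs over the extensions of $\psi_s$ to all vertices.
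Letting the length $t$ of one edge $e_0$ vary gives the \emph{one-dimensional likelihood function} $L(t)$.

The universality theorem of \cite{DM} concerns models of the following kind.

\begin{Assumption}
The rate matrix on $e_0$ is irreducible and reversible, and its eigenvalues belong to $\{0,-\gamma,-2\gamma,\dots\}$ for some $\gamma>0$.
\label{spectrum}
\end{Assumption}

Such a matrix is similar to a real symmetric matrix, so the entries of $P^{e_0}$ are real polynomials in $e^{-\gamma t}$.
By \eqref{likelihood}, we then have $L(t)=p(e^{-\gamma t})$ for a real polynomial $p$.

\subsection{The Kimura 2-parameter model}

All trees that we construct use the states $A,G,C,T$, in this order, the uniform root distribution, and the Kimura rate matrix with $\kappa=3$:
\[
Q=\frac18\begin{pmatrix}-5&3&1&1\\3&-5&1&1\\1&1&-5&3\\1&1&3&-5\end{pmatrix}.
\]
We write $P(t)=e^{tQ}$, and we write $\LK$ for a one-dimensional likelihood function under this model.
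Vectors are regarded as functions of the state and are multiplied entrywise.
The symbol $\propto$ means equality up to a positive factor that depends neither on the state nor on $t$.

The vectors
\[
\one=(1,1,1,1),\quad \chi_1=(1,1,-1,-1),\quad \chi_2=(1,-1,1,-1),\quad \chi_3=(1,-1,-1,1)
\]
are eigenvectors of $Q$ with eigenvalues $0,-\frac12,-1,-1$, and $\chi_1\chi_2=\chi_3$.
With $x=e^{-t/2}$, this gives
\begin{equation}
P(t)\one=\one,\qquad P(t)\chi_1=x\chi_1,\qquad P(t)\chi_2=x^2\chi_2,\qquad P(t)\chi_3=x^2\chi_3.
\label{eigen}
\end{equation}
Hence $P_{ij}(t)$ equals
\begin{equation}
\alpha=\frac{1+x+2x^2}{4},\qquad \beta=\frac{(1-x)(1+2x)}{4},\qquad\text{or}\qquad \delta=\frac{1-x}{4},
\label{entries}
\end{equation}
according as $i=j$, the states differ by a transition ($A\leftrightarrow G$ or $C\leftrightarrow T$), or they differ by a transversion (any other change).

\section{Blocks of four leaves under the Kimura 2-parameter model}

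In this section, we build trees on which each site can be controlled separately.
The \emph{pattern} of a rooted tree with labeled leaves is the vector whose $i$th entry is the probability of the labels given state $i$ at the root.
This is Felsenstein's partial likelihood vector \cite{Felsenstein}.
When trees are glued at their roots, their patterns multiply, by conditional independence.

\begin{Definition}
A \emph{block} of length $u\in(0,\infty)$ is a root joined to four leaves by edges of length $u$.
A vector is \emph{elementary} if it equals $\one+\theta\chi_k$ for some $k\in\{1,2,3\}$ and $\theta\in(-1,1)$.
\end{Definition}

\begin{Lemma}
A block of any length labeled $AGCT$ has pattern proportional to $\one$.
Every elementary vector is proportional to the pattern of some labeled block.
\label{block}
\end{Lemma}

\begin{proof}
Evaluate \eqref{entries} at $y=e^{-u/2}\in(0,1)$ in place of $x$.
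Multiplying the probabilities along the four edges gives the following patterns.
\[
\begin{array}{c|cccc}
\text{labels}\ \backslash\ \text{root}&A&G&C&T\\ \hline
AGCT&\alpha\beta\delta^2&\alpha\beta\delta^2&\alpha\beta\delta^2&\alpha\beta\delta^2\\
AAGG&\alpha^2\beta^2&\alpha^2\beta^2&\delta^4&\delta^4\\
AACC&\alpha^2\delta^2&\beta^2\delta^2&\alpha^2\delta^2&\beta^2\delta^2\\
AATT&\alpha^2\delta^2&\beta^2\delta^2&\beta^2\delta^2&\alpha^2\delta^2
\end{array}
\]
The first row proves the first claim and covers $\theta=0$.
For $k=1,2,3$, row $k+1$ takes one value where $\chi_k=1$ and another where $\chi_k=-1$.
The ratio of these values is $R_k^2$, where
\[
R_1=\frac{\alpha\beta}{\delta^2}=\frac{(1+y+2y^2)(1+2y)}{1-y},\qquad
R_2=R_3=\frac{\alpha}{\beta}=\frac{1+y+2y^2}{(1-y)(1+2y)}.
\]
Each $R_k$ is continuous on $(0,1)$, tends to $1$ as $y\to0$, and tends to $\infty$ as $y\to1$.
For $0<\theta<1$, we can therefore choose $y$ with $R_k^2=(1+\theta)/(1-\theta)$, and the pattern is then proportional to $\one+\theta\chi_k$.
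Using the other two letters ($CCTT$, $GGTT$ or $GGCC$, respectively) exchanges the two values and gives $\one-\theta\chi_k$.
\end{proof}

\begin{Lemma}
Let each of $\eta_1,\dots,\eta_S$ be a product of elementary vectors, with $m\ge1$ factors in total.
There is a star tree with $4m+1$ edges and an alignment with $S$ sites such that, on one of the edges,
\[
\LK(t)\propto\prod_{s=1}^S\big(P(t)\eta_s\big)(A).
\]
\label{star}
\end{Lemma}

\begin{proof}
Take the block given by Lemma~\ref{block} for each of the $m$ factors, and glue these blocks at their roots.
At site $s$, label the blocks belonging to $\eta_s$ as in that lemma, and label all other blocks $AGCT$.
The pattern at site $s$ is then proportional to $\eta_s$.
Join the root to one more leaf by an edge of length $t$, and label this leaf $A$ at every site.
Since $P(t)$ is symmetric, the probability of site $s$ is proportional to $\sum_i\eta_s(i)P_{iA}(t)=(P(t)\eta_s)(A)$.
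\end{proof}

The factors in Lemma~\ref{star} can be read off from \eqref{eigen}, because $\chi_k(A)=1$ for every $k$:
\begin{equation}
\begin{gathered}
\eta=(\one+a\chi_1)(\one+\theta\chi_2)=\one+a\chi_1+\theta\chi_2+a\theta\chi_3\\
\text{gives}\qquad \big(P(t)\eta\big)(A)=1+ax+\theta(1+a)x^2.
\end{gathered}
\label{quadratic}
\end{equation}
In particular, the single vector $\one+a\chi_1$ gives $1+ax$.

This is all that universality requires.
The general realization results of \cite[Theorems 4.2--4.4 and 5.1]{DM} also follow at once, with $12S$ in place of $64S$.

\begin{Corollary}
For any positive vectors $\eta_1,\dots,\eta_S$, there is a rooted star tree with $12S$ edges and an alignment whose pattern at each site $s$ is proportional to $\eta_s$.
With one more edge, we obtain $\LK(t)\propto\prod_s\sum_i\eta_s(i)P_{Ai}(t)$.
\end{Corollary}

\begin{proof}
Expand $\log\eta_s=r_0\one+r_1\chi_1+r_2\chi_2+r_3\chi_3$.
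Since $\chi_k$ has entries $\pm1$, exponentiating gives $\eta_s\propto\prod_{k=1}^3(\one+\tanh(r_k)\chi_k)$.
Now use the construction of Lemma~\ref{star} with $m=3S$.
\end{proof}

\section{Non-uniqueness of stationary points: an exact example}

Before treating an arbitrary polynomial, we illustrate the construction with
\[
\eta_1=\one+\tfrac12\chi_1,\qquad \eta_2=\one-\tfrac13\chi_1,\qquad
\eta_3=\left(\one-\tfrac{9}{58}\chi_1\right)\left(\one+\tfrac{9}{49}\chi_2\right).
\]
The tree is a star with $17$ leaves.
The table shows the alignment, together with the equation that sets the length of each block.
\[
\begin{array}{c|c|cccc}
&\text{leaf of }e_0&\text{block 1}&\text{block 2}&\text{block 3}&\text{block 4}\\ \hline
\text{site 1}&A&\mathbf{AAGG}&AGCT&AGCT&AGCT\\
\text{site 2}&A&AGCT&\mathbf{CCTT}&AGCT&AGCT\\
\text{site 3}&A&AGCT&AGCT&\mathbf{CCTT}&\mathbf{AACC}\\ \hline
\text{length}&t&R_1^2=3&R_1^2=2&R_1^2=67/49&R_2^2=29/20
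\end{array}
\]
By Lemma~\ref{star} and \eqref{quadratic},
\[
\LK(t)\propto(2+x)(3-x)\left(\tfrac{58}{9}-x+x^2\right)
=\left(\tfrac{56}{9}\right)^2-\left(x-\tfrac13\right)^2\left(x-\tfrac23\right)^2.
\]
Thus the likelihood has exactly two global maxima, at $t=2\log(3/2)$ and $t=2\log3$, with a local minimum at $t=2\log2$ between them.

\section{Universality and complexity}

\subsection{Universality of the Kimura 2-parameter model}

The following statement contains Theorem 6.1 and Corollary 6.2 of \cite{DM}.

\begin{Theorem}[Universality]
Let $p$ be a real polynomial of degree at most $n$, where $n\ge1$.
Let $\gamma>0$ and $c_1>\max\{|p(z)|:z\in\mathbb{C},\ |z|\le3\}$.
There are a star tree with $4n+1$ edges, an alignment with at most $n$ sites, and a constant $c_2>0$ such that, on one of the edges,
\[
p(e^{-\gamma t})=c_2\,\LK(2\gamma t)-c_1\qquad\text{for all }t\in[0,\infty).
\]
In particular, every one-dimensional likelihood function under a model satisfying Assumption~\ref{spectrum} has this form.
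\label{universal}
\end{Theorem}

\begin{proof}
The polynomial $p+c_1$ is positive at $0$ and has no root with $|z|\le3$.
Therefore
\[
p(x)+c_1\propto\prod_{j=1}^n(1-w_jx),\qquad |w_j|<\tfrac13,
\]
where the $w_j$ are the reciprocals of the roots, padded with zeros if the degree is less than $n$.

A real $w_j$ contributes $1+ax$ with $|a|<\frac13$.
By \eqref{quadratic}, this factor comes from the elementary vector $\one+a\chi_1$.
A non-real conjugate pair contributes $1+ax+bx^2$ with $|a|<\frac23$ and $0<b<\frac19$.
Here $\theta=b/(1+a)$ lies in $(0,\frac13)$, so by \eqref{quadratic} this factor comes from the product $(\one+a\chi_1)(\one+\theta\chi_2)$ of two elementary vectors.

We have used $n$ elementary vectors in all.
Lemma~\ref{star}, with one site for each real $w_j$ and one for each pair, gives a star tree with $4n+1$ edges on which $\LK(t)\propto p(e^{-t/2})+c_1$.
Replacing $t$ by $2\gamma t$ finishes the proof.
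\end{proof}

Since $p$ is arbitrary, the theorem also covers the non-reversible models of \cite[Theorem 7.3]{DM}, whose kernels are polynomials in $e^{-\gamma t}$.

\subsection{Complexity of the Kimura 2-parameter model}

Dinh and Matsen deduce that rescaled and translated likelihoods are dense \cite[Corollary 6.4]{DM}.
By repeating sites, we can dispense with both the translation and the change of time scale.

\begin{Corollary}
Every non-negative continuous function $f$ on $[0,\infty)$ with a finite limit at infinity is a uniform limit of functions $c\,\LK(t)$ with $c>0$.
\label{dense}
\end{Corollary}

\begin{proof}
Let $\varepsilon>0$.
The function $g(x)=f(-2\log x)+\varepsilon$ extends to a positive continuous function on $[0,1]$.
The Weierstrass approximation theorem, applied to $\log g$, gives a real polynomial $h$ with $|e^h-g|<\varepsilon$ on $[0,1]$.
For each large integer $m$, Theorem~\ref{universal} with $p=h$, $c_1=m$ and $\gamma=\frac12$ gives a likelihood proportional to $1+h(x)/m$, where $x=e^{-t/2}$.
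Repeating every site $m$ times gives a likelihood proportional to $(1+h(x)/m)^m$.
These powers converge to $e^{h(x)}$ uniformly on $[0,1]$, so for large $m$ they are within $3\varepsilon$ of $f(t)$ for all $t\ge0$.
\end{proof}

The one-dimensional likelihood of any ergodic continuous-time model is such a function $f$, whatever its eigenvalues.
Thus Corollary~\ref{dense} also contains \cite[Corollary 6.1]{DM}.
Finally, we recover the prescribed peaks of \cite[Corollary 6.3]{DM}.

\begin{Corollary}
Let $t_1,\dots,t_k>0$ be distinct and let $J\subseteq\{1,\dots,k\}$ be non-empty.
On a star tree with $8k+1$ edges, there is a function $\LK$ whose local maxima are exactly $t_1,\dots,t_k$ and whose global maxima are exactly the $t_j$ with $j\in J$.
\end{Corollary}

\begin{proof}
Put $x_j=e^{-t_j/2}$.
By Hermite interpolation, choose $h$ of degree less than $2k$ with $h'(x_j)=0$ for all $j$, with $h(x_j)=1$ for $j\in J$, and with $h(x_j)=0$ for $j\notin J$.
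For small $\varepsilon>0$, the polynomial $p(x)=\varepsilon h(x)-\prod_j(x-x_j)^2$ satisfies $p'(x_j)=0$ and $p''(x_j)<0$ for all $j$.
These $k$ maxima and the $k-1$ minima between them account for all roots of $p'$.
Hence $p$ has no other local maximum on $[0,1]$, and it attains its largest value $\varepsilon$ exactly at the $x_j$ with $j\in J$.
Apply Theorem~\ref{universal} with $n=2k$ and $\gamma=\frac12$.
\end{proof}

\section{Conclusions and discussion}

The proof traces the universality of the Kimura 2-parameter model to two facts.
\begin{enumerate}
\item A block of four leaves can be informative at one site and uninformative at all the others, so the sites can be designed independently.
\item When $\kappa=3$, the eigenvalues of $P(t)$ are $1$, $x$ and $x^2$, so one site can supply any real polynomial of degree at most two that is close to the constant $1$.
\end{enumerate}
After adding a large constant, every real polynomial is proportional to a product of such factors.

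Like the construction in \cite{DM}, ours uses star trees and specially designed alignments.
It does not tell us how often several maxima occur in real data.
The second fact also depends on the choice $\kappa=3$, and we make no claim about other fixed values of $\kappa$.

\section{Appendix}

Dinh and Matsen contrast universality with a uniqueness result \cite[Theorem 3.1]{DM}, which they prove using incave functions.
It is not used above.
For completeness, we note that it follows from concavity in the variable $e^{-\gamma t}$, an argument that is standard when each site contributes a linear factor (see \cite{FT} and \cite[Section 1.3]{CLR}).

\begin{Theorem}
Under Assumption~\ref{spectrum}, suppose that $L$ is not constant and that the probability of each site is a polynomial in $e^{-\gamma t}$ with only real roots.
Then $\log L$ has at most one stationary point, and any such point is a global maximum.
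\end{Theorem}

\begin{proof}
The probability of each site is a non-zero, non-negative combination of the entries of $P^{e_0}$, and these entries are positive for $t>0$.
Thus $L(t)=p(z)$ with $z=e^{-\gamma t}$, where $p$ is positive on $(0,1)$ and has only real roots $\zeta_1,\dots,\zeta_d$, with $d\ge1$.
On $(0,1)$, and also at $1$ if $p(1)>0$, we have
\[
(\log p)''(z)=-\sum_{j=1}^d\frac{1}{(z-\zeta_j)^2}<0.
\]
So $\log p$ is strictly concave, and the claim follows because $dz/dt$ never vanishes.
\end{proof}

\end{document}
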